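# Geometry of Regularized Dirichlet Objectives with Convex Losses: Hidden Convexity, the Jeffreys Threshold, and the K/2 Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidential Deep Learning (EDL) fits a Dirichlet distribution $\mathrm{Dir}(\alpha)$ over $K$ classes by minimizing a loss plus a Kullback–Leibler (KL) penalty towards a prior $\mathrm{Dir}(\beta)$ on the box $\alpha\ge\beta$. The resulting objective is nonconvex. We ask how strong the prior must be for convexity of the loss alone to exclude spurious stationary points, and we answer exactly for every $K\ge3$. **Main contributions:** (1) the KL penalty multiplied by the total evidence is convex on the box if and only if every $\beta_k\ge1/2$; (2) this Jeffreys threshold is necessary and sufficient for every convex loss of the Dirichlet mean to give a unique stationary point; (3) for Dirichlet expectations of convex quadratic losses, the exact threshold is $K/2$, so the uniform prior is too weak; (4) for expectations of arbitrary convex losses, no prior is strong enough. Below the Jeffreys threshold, even the Brier score with a one-hot label can have two local minima.

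**Keywords:** Evidential deep learning; Dirichlet distribution; Hidden convexity; Jeffreys prior; Fractional programming; Variational inference

## 1 Introduction

An evidential classifier (Sensoy et al. 2018) reports a distribution $\mathrm{Dir}(\alpha)$ over class probabilities. Its total evidence $S=\sum_k\alpha_k$ measures confidence, and its mean $m=\alpha/S$ is the prediction. A loss $\ell$ on the simplex can be evaluated at the mean or averaged over the distribution. Writing $D(\alpha)=\mathrm{KL}(\mathrm{Dir}(\alpha)\,\|\,\mathrm{Dir}(\beta))$, we obtain the **plug-in** and **expected** objectives

$$L_{\rm plug}(\alpha)=\ell(m)+\lambda D(\alpha),\qquad L_{\rm exp}(\alpha)=\mathbb E_{p\sim\mathrm{Dir}(\alpha)}\,\ell(p)+\lambda D(\alpha),\qquad \alpha_k\ge\beta_k. \tag{1}$$

Ozerov et al. (2026) study (1) for the logarithmic loss and $\beta=\mathbf 1$. They show that the plug-in objective is nonconvex, minimize it by enumerating faces of the box, and argue that the expected objective has the same structure. They also suggest changing the prior.

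**Research Gap.** Their analysis raises a question that, to our knowledge, has not been posed: *for which priors is this nonconvexity harmless, whichever convex loss is used?*

Existing results do not settle it. The expected logarithmic loss is solved in closed form by conjugacy (Shen et al. 2024). The convexity analysis of Juergens et al. (2024) omits the regularizer. Hayta et al. (2026) show that the two objectives in (1) differ by $O(1/S)$ for a fixed smooth loss, but this does not control their stationary points.

The closest general theory comes from variational inference. For Gaussian and other location-scale families, a log-concave target gives a convex objective in suitable coordinates (Challis and Barber 2013; Titsias and Lázaro-Gredilla 2014; Domke 2020; Sun et al. 2025). Those proofs write a sample as an affine function of the parameters, and they do not apply to the Dirichlet family.

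**Main Contributions.**

1. **Structural Theorem** (Section 2.4): $S\cdot D$ is convex on the box exactly when $\min_k\beta_k\ge1/2$. In that range, every plug-in objective with a convex loss is a convex function divided by a linear one.
2. **Expected Quadratic Losses** (Section 3): if $K\ge3$ and $\min_k\beta_k\ge K/2$, the stationary point is unique.
3. **Certified Minimization** (Section 4): Dinkelbach's method solves the plug-in problem under arbitrary convex constraints.
4. **Sharpness** (Section 5): neither threshold can be lowered, even in one coordinate. Expected convex losses in general have no finite threshold.
5. **The Squared Loss** (Section 6): we apply the theory to both forms of the standard squared loss.

**Significance for the Machine Learning Community.** Recent EDL variants tune the prior weight or replace expected losses by plug-in losses (Chen et al. 2024; Hayta et al. 2026). We determine when these choices preserve a guarantee of uniqueness for (1). For quadratic losses, the expected form needs a prior exactly $K$ times as strong as the plug-in form.

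## 2 Mathematical Model and Structural Theorem

### 2.1 Problem Formulation

Let $K\ge2$, $\lambda>0$ and $\beta\in(0,\infty)^K$. We write

$$\Omega=\{\alpha:\alpha_k\ge\beta_k\ \text{for all }k\},\qquad B=\sum_k\beta_k,\qquad n=\frac{K-1}2,\qquad c_k=\beta_k-\frac12.$$

A point $\alpha$ is **stationary** for $L$ on a convex set $C\subseteq\Omega$ if the directional derivative of $L$ at $\alpha$ towards every point of $C$ is nonnegative. By default $C=\Omega$, and for smooth $L$ this is the Karush–Kuhn–Tucker condition. Every local minimizer is stationary.

**Theorem 1 (Exact Prior Thresholds)** *Let $K\ge3$, fix $\lambda$ and $\beta$, and consider one of the following classes.*

| Class | Objective | Losses $\ell$ | Threshold |
|---|---|---|---|
| I | $L_{\rm plug}$ | convex and finite on the open simplex | $1/2$ |
| II | $L_{\rm exp}$ | polynomials of degree at most 2, convex on the simplex | $K/2$ |
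| III | $L_{\rm exp}$ | convex and continuous on the closed simplex | $+\infty$ |

*(a) If $\min_k\beta_k$ is at least the threshold, every objective in the class has exactly one stationary point, its global minimizer.*

*(b) Otherwise, the class contains an objective with two global minimizers that have different means, and an objective with a local minimizer that is not global. In Class I, these losses can be chosen quadratic.*

Part (a) is Corollary 8 together with Theorem 10. Part (b) is proved in Section 5.

**Lemma 2 (Coercivity and Asymptotics)** *$D\to\infty$ as $S\to\infty$ in $\Omega$. Moreover, uniformly for $m$ in compact subsets of the open simplex,*

$$D(Sm)=n\ln S-\sum_kc_k\ln m_k+C_\beta+O(1/S). \tag{2}$$

*Proof* Any sequence with $S\to\infty$ has a subsequence along which $m$ converges. Along it, $\mathrm{Dir}(\alpha)$ converges weakly to a point mass. Weak lower semicontinuity of the KL divergence gives $D\to\infty$.

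Up to a constant, $D=\sum_kF(\alpha_k,\beta_k)-F(S,B)$, where $F(a,b)=(a-b)\psi(a)-\ln\Gamma(a)$ and $\psi$ is the digamma function. Stirling's formula gives $F(a,b)=a-(b-\frac12)\ln a+\text{const}+O(1/a)$, which yields (2). □

Convex losses on the simplex are bounded below, so all objectives in Theorem 1 are continuous and coercive on $\Omega$.

### 2.2 Exact Gradient and Hessian

For $a\ge b>0$, define

$$w(a,b)=1-(a-b)\psi'(a),\qquad f(a,b)=-\partial_aw=\psi'(a)+(a-b)\psi''(a).$$

As $a\to\infty$,

$$w=\frac{b-1/2}{a}+O(a^{-2}),\qquad f=\frac{b-1/2}{a^2}+O(a^{-3}). \tag{3}$$

Let $w_k,f_k$ be the values at $(\alpha_k,\beta_k)$, and $w_0,f_0$ the values at $(S,B)$. Sums over $k$ run from $1$ to $K$. Differentiation gives

$$\partial_kD=w_0-w_k,\qquad \nabla^2D=\mathrm{diag}(f_k)-f_0\mathbf 1\mathbf 1^T.$$

The **radial derivative** of $D$ is

$$\rho:=\alpha\cdot\nabla D=Sw_0-\sum_k\alpha_kw_k=\sum_k(\alpha_k-\beta_k)\big(\alpha_k\psi'(\alpha_k)-S\psi'(S)\big). \tag{4}$$

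The function $x\psi'(x)=\int_0^\infty e^{-u}\frac{u/x}{1-e^{-u/x}}\,du$ is strictly decreasing. Hence $\rho>0$ on $\Omega\setminus\{\beta\}$.

For $v\in\mathbb R^K$, put $\sigma=\sum_kv_k$. The product rule gives

$$Q(v):=v^T\nabla^2(SD)\,v=\sum_k\big(Sf_kv_k^2-2\sigma w_kv_k\big)+\frac{\nu\sigma^2}S,\qquad \nu:=2Sw_0-S^2f_0. \tag{5}$$

If all $f_k>0$, completing squares shows that, for any real numbers $u_k$ and $\theta$,

$$\sum_k\big(Sf_kv_k^2-2\sigma u_kv_k\big)+\frac{\theta\sigma^2}S\ \ge\ \Big(\theta-\sum_k\frac{u_k^2}{f_k}\Big)\frac{\sigma^2}S. \tag{6}$$

The left side is positive when $\sigma=0$ and $v\ne0$. It is therefore positive definite whenever $\theta>\sum_ku_k^2/f_k$.

### 2.3 Analytical Properties

**Remark 1 (Classical Polygamma Bounds)** For $x>0$ we have (Alzer 1997)

$$-\frac1{30x^5}<\psi'(x)-\frac1x-\frac1{2x^2}-\frac1{6x^3}<0,\qquad 0<\psi''(x)+\frac1{x^2}+\frac1{x^3}+\frac1{2x^4}<\frac1{6x^6}.$$

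**Lemma 3 (Trigamma Remainder)** *Let $\delta(x)=x^2\psi'(x)-x-\frac12$. For $a\ge b\ge1$,*

$$0<\delta(a)<\frac1{6a},\qquad \delta'(a)<0,\qquad \delta(a)+(a-b)\delta'(a)>0.$$

*If $B\ge1$, then $\nu\ge B-\frac12-\frac1{6S}$ on $\Omega$.*

*Proof* Remark 1 gives

$$\frac1{6a}-\frac1{30a^3}<\delta<\frac1{6a},\qquad -\frac1{6a^2}-\frac1{15a^4}<\delta'<-\frac1{6a^2}+\frac1{6a^4}\le0.$$

Hence $\delta+(a-b)\delta'\ge\delta+(a-1)\delta'>\frac1{6a^2}-\frac1{10a^3}>0$. Finally,

$$\nu=\partial_S\big(S^2w(S,B)\big)=B-\tfrac12-\delta(S)-(S-B)\delta'(S). \qquad\square$$

**Lemma 4 (Scalar Inequality above the Jeffreys Prior)** *Let $a\ge b\ge\frac12$ and $0\le\varepsilon\le\frac1{12(a+1/2)^2}$. Then $f(a,b)>0$ and*

$$\frac{(w(a,b)+\varepsilon)^2}{f(a,b)}<b-\frac14.$$

*Proof* For fixed $a$, both $w$ and $f$ are affine in $b$, and $(x,y)\mapsto x^2/y$ is convex for $y>0$. It therefore suffices to prove both claims at $b=a$ and at $b=\frac12$.

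Put $z=a+\frac12\ge1$, $y=a-\frac12$ and $r(z)=1/z-\psi'(z+\frac12)$. Then $\psi'(a)=a^{-2}+z^{-1}-r(z)$. We have

$$\psi'(z+\tfrac12)=\int_0^\infty e^{-zt}g(t)\,dt,\qquad g(t)=\frac{t/2}{\sinh(t/2)}.$$

The function $g$ is the characteristic function of a logistic law with second and fourth moments $1/12$ and $7/240$. Taylor's bounds for the cosine give, for $t>0$,

$$1-\frac{t^2}{24}<g(t)<\min\Big\{1,\ 1-\frac{t^2}{24}+\frac{7t^4}{5760}\Big\}.$$

Consequently,

$$0<r(z)<\frac1{12z^3},\qquad -r'(z)>\frac1{4z^4}-\frac7{48z^6}. \tag{7}$$

**Case 1: $b=a$.** Here $w=1$ and $f=\psi'(a)$. Since $(a-\frac14)/a^2\ge1/z$,

$$\Big(a-\frac14\Big)\psi'(a)>1+\frac1{4z}-\frac1{12z^2}+\frac1{16z^3}\ge1+\frac1{6z^2}+\frac1{16z^3}>\Big(1+\frac1{12z^2}\Big)^2.$$

**Case 2: $b=\frac12$.** Since $yz=a^2-\frac14$,

$$w=\frac1{4a^2z}+yr,\qquad f=\frac1{2a^3z}+\frac1{4a^2z^2}-r-yr'.$$

Thus $0<w+\varepsilon\le\frac1{4a^2z}+\frac a{6z^3}$. Using $2az\ge1$, $z^2\ge2a$ and $a<z$, we get

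$$4(w+\varepsilon)^2\le\frac1{4a^4z^2}+\frac1{3az^4}+\frac{a^2}{9z^6}\le\frac1{2a^3z}+\frac1{6a^2z^2}+\frac1{9z^4}.$$

Now (7), together with $z^2/a^2>1+1/a$ and $y/z^2\le\frac14$, yields

$$z^4\big[f-4(w+\varepsilon)^2\big]\ge\frac{z^2}{12a^2}-\frac z{12}+\frac y4-\frac{7y}{48z^2}-\frac19>\frac a6+\frac1{12a}-\frac1{12}-\frac7{192}-\frac19.$$

The first two terms on the right sum to at least $\sqrt2/6>0.235$. The three subtracted constants sum to less than $0.231$. Hence $f>4(w+\varepsilon)^2$. □

**Lemma 5 (Refined Bounds)** *Let $a\ge b\ge1$, $c=b-\frac12$ and $\gamma=aw(a,b)-c$. Then*

$$\frac b2-\frac16\le a\gamma\le\frac b2,\qquad a^2f\ge aw\ge c,\qquad \frac{w^2}f\le c+\frac b{2(2b+1)a}.$$

*Proof* Direct substitution gives $a\gamma=b/2-(a-b)\delta(a)$. By Lemma 3, this lies in the stated interval and decreases in $a$. Differentiating $w=c/a+(a\gamma)/a^2$ therefore gives $a^2f\ge c+2\gamma$, which proves the second claim. It also gives

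$$\frac{w^2}f\le\frac{(c+\gamma)^2}{c+2\gamma}=c+\gamma\cdot\frac{\gamma}{c+2\gamma}.$$

Since $0<\gamma\le\frac b{2a}\le\frac12$, the last fraction is at most $1/(2b+1)$. □

### 2.4 Hidden Convexity and Global Optimality

**Theorem 6 (Main Structural Theorem)** *For every $K\ge2$, the following are equivalent:*

*(i) $\min_k\beta_k\ge\frac12$;*

*(ii) $\nabla^2(SD)\succ0$ throughout $\Omega$;*

*(iii) every set $\{\alpha\in\Omega:D(\alpha)\le u\}$ is convex.*

*Proof* **(i) ⇒ (ii).** Take $\varepsilon=1/(12S^2)$. Since $S\ge\alpha_k+\frac12$, Lemma 4 applies to every coordinate. By (5), $Q$ equals the left side of (6) with $u_k=w_k+\varepsilon$ and $\theta=\nu+2\varepsilon S$. Lemmas 3 and 4 give

$$\sum_k\frac{u_k^2}{f_k}<B-\frac K4\le B-\frac12\le\theta.$$

**(ii) ⇒ (iii).** The set in question is $\{SD-uS\le0\}$, and $S$ is linear.

**(iii) ⇒ (i).** Suppose $\beta_1<\frac12$. By (3), we can fix $\alpha_1>\beta_1$ with $f_1<0$. Fix $\alpha_k>\beta_k$ for $k\ge3$, and let $\alpha_2\to\infty$. Then $\partial_1D$ is bounded, while

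$$\partial_2D\sim\frac{B-\beta_2}{\alpha_2},\qquad f_2-f_0\sim-\frac{B-\beta_2}{\alpha_2^2},\qquad f_0=O(\alpha_2^{-2}).$$

Choose $v=(1,v_2,0,\dots,0)$ orthogonal to $\nabla D$, so that $v_2=O(\alpha_2)$. For large $\alpha_2$,

$$v^T\nabla^2D\,v=f_1-f_0(1+2v_2)+(f_2-f_0)v_2^2\le f_1+o(1)<0.$$

Thus $D$ has a strict local maximum along a line through an interior point of $\Omega$, which contradicts (iii). □

At the corner $\alpha=\beta$, statement (ii) reduces to positivity of the Dirichlet Fisher information; see Le Brigant et al. (2020) for its geometry.

**Remark 2 (Necessity of the Box)** For $\beta=(1,1)$, we have $\epsilon D(\epsilon a,\epsilon b)\to1/a+1/b-2/(a+b)$ as $\epsilon\downarrow0$. This limit is at most $1/12$ at $(10,30)$ and $(12,230)$, but exceeds $1/12$ at their midpoint. So (iii) fails on the full positive orthant.

The next lemma is standard in fractional programming.

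**Lemma 7 (Convex-over-Linear Functions)** *If $SL$ is strictly convex on a convex set $C\subseteq\Omega$, then any stationary point of $L$ on $C$ is its unique minimizer on $C$.*

*Proof* Let $z$ be stationary. The strictly convex function $S(L-L(z))$ vanishes at $z$. Its directional derivatives there are positive multiples of those of $L$. It is therefore positive on $C\setminus\{z\}$. □

**Corollary 8 (All Convex Plug-in Losses)** *Let $K\ge2$ and $\min_k\beta_k\ge\frac12$. For every objective $L$ of Class I, $SL$ is strictly convex on $\Omega$. Hence $L$ has convex sublevel sets, and it has exactly one stationary point on each nonempty closed convex subset of $\Omega$.*

*Proof* The function $S\ell(\alpha/S)$ is the perspective of $\ell$, so it is convex. Apply Theorem 6, Lemma 7 and coercivity. □

In particular, the nonconvex objective of Ozerov et al. (2026) becomes strictly convex when multiplied by $S$.

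## 3 Expected Quadratic Losses and Second-Order Conditions

For expected losses, the variance contributes negative curvature to $SL$. We show that stationarity limits this contribution, and then pass from local to global information by a standard connectedness argument.

**Lemma 9 (Local-to-Global Principle)** *Let $L$ be smooth and coercive on $\Omega$. If $\nabla^2(SL)\succ0$ at every stationary point, then there is exactly one stationary point.*

*Proof* A minimizer exists by coercivity. Applying Lemma 7 on small balls shows that each stationary point is a strict local minimizer and is isolated among stationary points.

Let $x,y$ be stationary, and choose a compact sublevel set $X$ containing the segment $[x,y]$. It contains finitely many stationary points. For small $h>0$, the continuous projected gradient map $\Phi(z)=\Pi_\Omega(z-h\nabla L(z))$ satisfies the usual descent inequality

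$$L(\Phi(z))\le L(z)-\frac{\|\Phi(z)-z\|^2}{2h},\qquad z\in X.$$

Its fixed points are exactly the stationary points. Along any orbit in $X$, the steps tend to zero and all accumulation points are fixed. Since there are finitely many fixed points, the orbit converges.

Let $z^*\in X$ be stationary. Take a closed ball around $z^*$ in which it is the only stationary point and the only minimizer. The part of this ball in $X\cap\{L<L(z^*)+\epsilon\}$ shrinks to $z^*$ as $\epsilon\downarrow0$. For small $\epsilon$ it is therefore a $\Phi$-invariant neighborhood of $z^*$ in $X$. Hence each basin of attraction is open in $X$. The basins partition the connected segment $[x,y]$, so $x=y$. □

**Theorem 10 (Uniqueness at the Threshold $K/2$)** *Let $K\ge3$ and $\min_k\beta_k\ge K/2$. Every objective of Class II has exactly one stationary point, and $\nabla^2(SL)\succ0$ there.*

*Proof* Rescale $\ell$ so that $\lambda=1$. Let $\alpha^*$ be stationary, with mean $m^*$, and write $T=S+1$.

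**Step 1. Centering the loss.** On the simplex, $p-m^*=(I-m^*\mathbf 1^T)p$, and this matrix has range $\mathbf 1^\perp$. Taylor expansion at $m^*$ therefore gives $\ell(p)=l\cdot p+p^TAp$ with $A\succeq0$ and $Am^*=0$. Let $d_k=A_{kk}\ge0$. The Dirichlet second moments give

$$U(\alpha):=S\,\mathbb E\ell(p)=l\cdot\alpha+\frac{\alpha^TA\alpha+d\cdot\alpha}T.$$

From now on, all quantities are evaluated at $\alpha=\alpha^*$. Since $A\alpha=0$,

$$v^T\nabla^2U\,v=\frac{2v^TAv}T-\frac{2\sigma\,d\cdot v}{T^2}+\frac{2\sigma^2\,d\cdot\alpha}{T^3}.$$

If $d=0$, Theorem 6 gives $\nabla^2(SL)\succ0$. Otherwise, put $\tau=d\cdot\alpha/T^2$ and $\omega_j=d_j\alpha_j/(d\cdot\alpha)$. The $\omega_j$ form a probability vector, and

$$v^T\nabla^2(SL)\,v\ge\sum_j\omega_jQ_{j,\tau}(v),\qquad Q_{j,\tau}(v):=Q(v)-\frac{2\tau\sigma v_j}{\alpha_j}+\frac{2\tau\sigma^2}T.$$

**Step 2. Using stationarity.** At the point $s\alpha$, the expected loss is $l\cdot m+d\cdot m/(sS+1)$. Its derivative at $s=1$ is $-\tau$. Increasing $s$ is feasible, so $0\le\tau\le\rho$.

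The form $Q_{j,\tau}$ is affine in $\tau$, and $Q_{j,0}=Q\succ0$. It remains to prove $Q_{j,\rho}\succ0$. Set $\kappa=\nu-\sum_kw_k^2/f_k$. By (6), it suffices that

$$\frac{2\rho\,\alpha_jw_j+\rho^2}{\alpha_j^2f_j}<\kappa+2\rho-\frac{2\rho}T.$$

Lemma 5 gives $\alpha_j^2f_j\ge\alpha_jw_j\ge c_j\ge n$. It is therefore enough to show that

$$\rho\Big(\frac\rho n+\frac2T\Big)<\kappa. \tag{8}$$

**Step 3. Bounding $\kappa$ and $\rho$.** Let $H=\sum_k1/\alpha_k$. Then $1/S\le H/K^2\le H/9$. Lemmas 3 and 5 give

$$\kappa\ge n-\sum_k\frac{\beta_k}{2(2\beta_k+1)\alpha_k}-\frac1{6S}. \tag{9}$$

Hence $\kappa\ge n-H/4-H/54>n-H/3$.

Applying Lemma 5 to each term of (4), including $(a,b)=(S,B)$, gives

$$n-\rho\ge\frac12\sum_k\beta_k\Big(\frac1{\alpha_k}-\frac1S\Big)-\frac H6. \tag{10}$$

Since $\beta_k\ge K/2$ and $n\ge1$,

$$n-\rho\ge\frac K4\Big(H-\frac HK\Big)-\frac H6=\Big(\frac n2-\frac16\Big)H\ge\frac{nH}3.$$

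Thus $\rho/n+2/T\le1-H/3+2H/9<1$. The left side of (8) is then at most $\rho\le n-H/3<\kappa$. Lemma 9 completes the proof. □

## 4 Algorithm: Certified Fractional Iteration

Corollary 8 makes the method of Dinkelbach (1967) applicable. Let $L$ be of Class I, let $\min_k\beta_k\ge\frac12$, and let $C\subseteq\Omega$ be nonempty, closed and convex.

**Algorithm 1** Start from $\alpha^0\in C$. Given $\alpha^j$, set $L_j=L(\alpha^j)$ and solve the strictly convex problem

$$\alpha^{j+1}=\arg\min_{\alpha\in C}\ S\,\big(L(\alpha)-L_j\big).$$

Denote its optimal value by $-\Delta_j$.

**Proposition 11 (Certificate and Convergence)** *Let $L^*$ and $S^*$ be the objective value and total evidence at the minimizer on $C$. Let $S_j$ be the total evidence of $\alpha^j$. Then*

$$0\le L_j-L^*\le\frac{\Delta_j}B,\qquad L_{j+1}-L^*\le\Big(1-\frac{S^*}{S_{j+1}}\Big)(L_j-L^*).$$

*The iterates converge to the minimizer, and the values converge superlinearly.*

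*Proof* We follow the classical argument (Schaible 1976). Comparison with the minimizer gives

$$-\Delta_j=S_{j+1}(L_{j+1}-L_j)\le S^*(L^*-L_j).$$

Both inequalities follow, since $S^*\ge B$. The iterates stay in a compact sublevel set, so $L_j\to L^*$ geometrically. Uniqueness of the minimizer gives convergence of $\alpha^j$, and hence $S_j\to S^*$. □

The loss may be nonsmooth and may couple the classes. No faces need to be enumerated.

## 5 Asymptotic Constructions and Sharpness

We now prove Theorem 1(b). Let $K\ge3$, and take $\lambda=1$ by rescaling the loss. Adding an affine function $t(p)$ to $\ell$ adds $t(m)$ to either objective and preserves each class.

**Lemma 12 (Two Wells)** *Let $L$ be continuous and coercive on $\Omega$, and let $t$ be affine. Suppose that $\alpha^\pm\in\Omega$ have means $m^\pm$ with $t(m^\pm)=\pm1$, and that*

$$\tfrac12\big(L(\alpha^-)+L(\alpha^+)\big)<\mu:=\min\{L(\alpha):\alpha\in\Omega,\ t(m)=0\}. \tag{11}$$

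*Then, for some $s$, the function $L+s\,t(m)$ has two global minimizers with different means. For some other $s$, it has a local minimizer that is not global.*

*Proof* Let $M_\pm(s)$ be the minimum of $L+st$ over $\{\pm t\ge0\}$. These functions are continuous, because $t$ is bounded. Moreover, $M_+$ is nondecreasing, $M_-$ is nonincreasing, and $M_\pm(s)\le L(\alpha^\pm)\pm s$. Hence they agree at some $s^*$.

At $s_0=\frac12(L(\alpha^-)-L(\alpha^+))$, both are below $\mu$. By monotonicity, so is their common value at $s^*$. There are thus global minimizers in both $\{t>0\}$ and $\{t<0\}$.

For $s$ slightly larger than $s^*$, we have $M_-(s)<M_+(s)<\mu$. A point attaining $M_+(s)$ lies in $\{t>0\}$, so it is a local minimizer that is not global. □

In each construction, we choose distinct points $m^\pm$ in the open simplex, with midpoint $m^0$. We let $t$ be an affine function with $t(m^\pm)=\pm1$. We let $q(p)$ be the squared distance from $p$ to the line through $m^\pm$. Then $q$ is a convex quadratic, and

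$$q(m)\le\mathbb Eq(p)\le q(m)+\frac1{S+1}.$$

If $t(m)=0$ and $q(m)\to0$, then $m\to m^0$. It remains to verify (11) for each class.

### 5.1 Plug-in Losses below 1/2

Suppose $\beta_1<\frac12$. By (3), there is a point $\alpha^0$ with

$$\alpha^0_1>\beta_1,\qquad \alpha^0_2>\beta_2,\qquad f_1+f_2<0,\qquad \alpha^0_k=\beta_k\quad(k\ge3).$$

For small $h>0$, the points $\alpha^\pm=\alpha^0\pm h(e_1-e_2)$ lie in $\Omega$ and have the same total evidence as $\alpha^0$. They satisfy $D(\alpha^-)+D(\alpha^+)<2D(\alpha^0)$. Let $m^\pm$ be their means and take $\ell=Nq$, so that $L(\alpha^\pm)=D(\alpha^\pm)$.

Minimizers on $\{t=0\}$ have $L\le D(\alpha^0)$. As $N\to\infty$, they remain bounded, and each limit point has mean $m^0$. Such a point equals $s\alpha^0$ with $s\ge1$, because $\alpha_3^0=\beta_3$. By (4), $D(s\alpha^0)\ge D(\alpha^0)$. Thus $\mu\to D(\alpha^0)$, and (11) holds for large $N$. □

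### 5.2 Expected Quadratic Losses below K/2

Suppose $\beta_1<K/2$. For small $\epsilon>0$, set

$$\xi=(-1,\epsilon^2,-\epsilon^2,0,\dots,0),\qquad m(x)=\frac{(2\epsilon^3x,\ 1+\epsilon x-\epsilon^3x,\ 1-\epsilon x-\epsilon^3x,\ 1,\dots,1)}{K-1}.$$

Then $\xi\cdot m(x)=0$. Let $m^-,m^0,m^+$ correspond to $x=1,2,3$.

**Step 1. The limiting profile.** Define

$$V(m)=\sum_k\xi_k^2m_k,\qquad R(m)=n\ln V(m)-\sum_kc_k\ln m_k.$$

Since $V(m(x))=\frac{2\epsilon^3}{K-1}(x+O(\epsilon))$ and $n-c_1=K/2-\beta_1$,

$$R(m(x))=\Big(\frac K2-\beta_1\Big)\ln x+C_\epsilon+O(\epsilon),$$

where $C_\epsilon$ does not depend on $x$. The leading term is strictly concave. We can therefore fix $\epsilon$ so that

$$R(m^0)>\tfrac12\big(R(m^-)+R(m^+)\big). \tag{12}$$

**Step 2. Upper bounds.** Take $\ell(p)=N(\xi\cdot p)^2+\sqrt N\,q(p)$, and note that

$$\mathbb E(\xi\cdot p)^2=\frac{S(\xi\cdot m)^2+V(m)}{S+1}.$$

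For $m\in\{m^-,m^0,m^+\}$, choose $S=NV(m)/n$. The point $Sm$ lies in $\Omega$ for large $N$. By (2),

$$L(Sm)=a_N+R(m)+o(1),\qquad a_N:=n+n\ln(N/n)+C_\beta.$$

**Step 3. Lower bound.** By Step 2, minimizers on $\{t=0\}$ have $L=O(\ln N)$. All terms of $L$ are nonnegative, so these minimizers satisfy $m\to m^0$ and $S\to\infty$. At them, (2) gives

$$\mu\ge\frac{NV(m)}{S+1}+n\ln(S+1)-\sum_kc_k\ln m_k+C_\beta-o(1)\ge a_N+R(m^0)-o(1).$$

The second inequality follows by minimizing over $S+1>0$. Together with (12), this proves (11) for large $N$. □

**Remark 3 (Variational Interpretation)** For $\beta=\mathbf 1$ and $\lambda=1$, the objective $L_{\rm exp}$ equals $\mathrm{KL}(\mathrm{Dir}(\alpha)\|\pi)$ up to a constant, where $\pi\propto e^{-\ell}$. Inequality (11) survives adding a small multiple of $\|p\|^2$ to $\ell$. Thus a Gaussian restricted to a triangle can have two best approximations among Dirichlet distributions with $\alpha\ge\mathbf 1$.

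### 5.3 Expected Convex Losses under Every Prior

Let $\beta$ be arbitrary and keep the same form of $\xi$. For $0<x<1$, now set

$$m(x)=\frac{(2\epsilon^3,\ 1+\epsilon x,\ 1-\epsilon x,\ 1,\dots,1)}{K-1+2\epsilon^3},\qquad J(m)=\max_{0\le s<\epsilon^{-2}}\ \sum_km_k\ln(1-s\xi_k).$$

Since $\xi\cdot m(x)<0$, the maximum for $m(x)$ is positive and is attained at some $s>0$.

**Step 1. The limiting profile.** At $m(x)$, the maximand divided by $m_1$ equals

$$\ln(1+s)+\frac{\ln(1-s^2\epsilon^4)}{2\epsilon^3}-\frac{x}{\epsilon^2}\operatorname{artanh}(s\epsilon^2).$$

This is at most $\ln(1+s)-xs$ and converges to it pointwise as $\epsilon\to0$. Hence

$$J(m(x))/m_1\to j(x):=x-1-\ln x.$$

Put $x_+=\frac12$ and $x_0=(x_-+x_+)/2$. Since $j(0+)=\infty$, we can choose $x_->0$ so small that $j(x_-)j(x_+)>j(x_0)^2$. Let $m^\pm=m(x_\pm)$, and redefine

$$R(m)=-n\ln J(m)-\sum_kc_k\ln m_k.$$

Along the segment, $m_1$ is constant and the sum varies by $O(\epsilon)$. We can therefore fix $\epsilon$ so that (12) holds.

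**Step 2. A tail estimate.** If $S\to\infty$ and $m\to\bar m\in\{m^-,m^0,m^+\}$, we claim that

$$\ln\mathbb E(\xi\cdot p)_+=-S\big(J(\bar m)+o(1)\big). \tag{13}$$

Write $p=G/\sum_kG_k$ with independent $G_k\sim\mathrm{Gamma}(\alpha_k,1)$, and put $Y=\xi\cdot G/S$. Since $p$ is independent of $\sum_kG_k$, we have $\mathbb E(\xi\cdot p)_+=\mathbb EY_+$. Moreover,

$$S^{-1}\ln\mathbb Ee^{sSY}\to\Lambda(s):=-\sum_k\bar m_k\ln(1-s\xi_k),\qquad -1<s<\epsilon^{-2}.$$

The limit is smooth on this interval, diverges at both endpoints, and is infinite elsewhere. The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) then gives

$$\liminf S^{-1}\ln\mathbb P(Y>y)\ge-\inf_{y'>y}\Lambda^*(y').$$

The Legendre transform $\Lambda^*$ is finite on $\mathbb R$, hence continuous, and $\Lambda^*(0)=J(\bar m)$. The lower bound in (13) follows from $\mathbb EY_+\ge y\,\mathbb P(Y>y)$ on letting $y\downarrow0$. The upper bound follows from $Y_+\le e^{sSY}/(sS)$ at the maximizing $s$.

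**Step 3. The loss.** Take $\ell(p)=e^N(\xi\cdot p)_++\sqrt N\,q(p)$, and fix $\theta>0$. For $m\in\{m^-,m^0,m^+\}$ and $S=(1+\theta)N/J(m)$, the expected loss tends to zero by (13). Thus

$$L(Sm)=n\ln N+R(m)+C_\beta+n\ln(1+\theta)+o(1).$$

Minimizers on $\{t=0\}$ therefore satisfy $m\to m^0$ and $\mathbb E(\xi\cdot p)_+=O(e^{-N}\ln N)$. This expectation is positive and continuous on $\Omega$, so $S\to\infty$. By (13), $S\ge(1-o(1))N/J(m^0)$. Then (2) gives

$$\mu\ge n\ln N+R(m^0)+C_\beta-o(1).$$

For small $\theta$ and large $N$, inequality (12) implies (11). This completes the proof of Theorem 1. □

## 6 Worked Examples: The Squared Loss

The thresholds concern whole classes of losses. We now examine the standard loss $\ell(p)=\|p-\eta\|^2$, where $\eta$ is a label distribution.

### 6.1 Plug-in Form

**Proposition 13 (Two Local Minima for the Brier Score)** *Let $\beta=b\mathbf 1$ with $b<\frac12$, and let $\eta=e_1$. For all sufficiently large $K$, there is an open interval of $\lambda$ on which $L_{\rm plug}$ has at least two local minimizers. Two local minimizers occur, in particular, for $K=100$ and $b=\lambda=0.1$.*

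*Proof* On the edge $\alpha=(a,b,\dots,b)$, the loss equals $K(K-1)b^2/S^2$. Hence $dL/da$ has the sign of $\Psi(a)-2K(K-1)b^2/\lambda$, where

$$\Psi(a)=S^3(a-b)\big(\psi'(a)-\psi'(S)\big).$$

As $K\to\infty$, we have $\Psi(a)/(Kb)^3\to1-w(a,b)$. By (3), this limit is strictly decreasing for large $a$. For large $K$, there are thus points $b<a_1<a_2$ and an interval of $\lambda$ such that

$$\Psi(a_2)<2K(K-1)b^2/\lambda<\Psi(a_1).$$

In the numerical example, the middle quantity is $1980$, while

$$\Psi(0.2)>10^3\cdot0.1\cdot25=2500,\qquad \Psi(1)<10.9^3\cdot0.9\cdot\pi^2/6<1920.$$

Since $\Psi(b)=0$ and $L$ is coercive, $L$ has local minima along the edge in $(b,a_1)$ and in $(a_2,\infty)$.

At either point, $\partial_1L=0$. Also, $\alpha\cdot\nabla L=\lambda\rho>0$, because the loss is invariant under scaling of $\alpha$. By symmetry, $\partial_kL>0$ for every $k\ge2$. These inequalities persist nearby, so both points are local minimizers on $\Omega$. □

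### 6.2 Expected Form

**Proposition 14 (Uniqueness under the Uniform Prior)** *Let $K\ge3$ and $\beta=\mathbf 1$. For $\ell(p)=\|p-\eta\|^2$ and any $\lambda>0$, the objective $L_{\rm exp}$ has exactly one stationary point.*

*Proof* We use the notation of Theorem 10. Up to an affine function, $U=(\|\alpha\|^2-1)/T$. By the Cauchy–Schwarz inequality,

$$v^T\nabla^2U\,v=\frac2T\Big\|v-\frac{\sigma\alpha}T\Big\|^2-\frac{2\sigma^2}{T^3}\ge-\frac{2(K-1)\sigma^2}{KT^3}.$$

We have $\mathbb E\ell=\ell(m)+(1-\|m\|^2)/T$ and $1-m_k\ge(K-1)/S$. At a stationary point, the radial condition therefore gives

$$\lambda\rho\ge\frac{S(1-\|m\|^2)}{T^2}\ge\frac{K-1}{T^2}.$$

Thus $v^T\nabla^2U\,v\ge-2\lambda\rho\sigma^2/(KS)$. By (6) and Lemma 9, it suffices to prove $K\kappa>2\rho$.

Bounds (9) and (10) require only $\beta_k\ge1$. Put $u=n-H/6$, so that $u\ge n-K/6\ge\frac12$. Then

$$\kappa\ge u-\frac1{6S}\ge\frac89u,\qquad \rho\le n-\frac H3+\frac K{2S}\le u.$$

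Hence $K\kappa\ge\frac83u>2\rho$. □

Under the uniform prior, a quadratic counterexample must therefore be anisotropic, as the one in Section 5.2 is.

## 7 Discussion and Conclusion

**Summary of Contributions**

On the box of nonnegative evidence, multiplying the Dirichlet KL penalty by $S$ makes it convex exactly when the prior is at least the Jeffreys prior. For $K\ge3$, the exact thresholds for uniqueness are $1/2$ for convex plug-in losses and $K/2$ for expected convex quadratic losses. There is no finite threshold for general expected convex losses.

**Broader Implications for Evidential Deep Learning**

Expansion (2) explains both constants. The penalty supplies a barrier $-(\beta_k-\frac12)\ln m_k$, which is convex only when $\beta_k\ge\frac12$. Optimizing $S$ against a variance term adds the concave function $\frac{K-1}2\ln V(m)$. The barrier offsets this term in the worst case only when $\beta_k\ge K/2$.

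For $K\ge3$, the uniform prior lies strictly between the two thresholds. Closeness in value of plug-in and expected losses therefore does not give them the same optimization guarantees.

**Limitations**

The results concern a single Dirichlet parameter vector and the full KL penalty in (1). They do not cover network training, or penalties that mask the target class. For $K=2$, Theorem 6 and Corollary 8 hold, but we have not determined the thresholds of Theorem 1. The counterexamples of Section 5 are worst-case constructions, and no numerical experiments were performed.

**Future Work**

Three questions remain: (1) what the thresholds are for Beta distributions; (2) whether expected convex polynomial losses of each fixed degree have a finite threshold; and (3) which uniqueness results survive when the box is replaced by the full positive orthant.
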